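# Finding Good Proofs in Small Space: Strahler Numbers and Piecewise Affine Quality Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof can explain a Description Logic entailment only if it is simple enough to read, so one wants to decide whether a proof of a given quality exists. For monotone recursive Φ-measures, Alrabbaa et al. showed that this problem is in P for polynomial derivers and in ExpTime for exponential derivers. We lower these bounds when good proofs have a small Strahler number. If this number is polynomially bounded, then ExpTime improves to PSpace, provided that the measure can be evaluated in polynomial space or is piecewise affine. The second case allows weights with exponentially many digits. If the number is polylogarithmic and the measure is piecewise affine, then P improves to polylogarithmic space, and to NC if the measure has finitely many slopes. For every finite set of piecewise affine cost rules that never decrease weights, we prove two decidable dichotomies, between NC and P-completeness and between PSpace and ExpTime-completeness. Applications include weighted tree size, weighted depth, and directed cutwidth.

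## 1 Introduction

A reasoner that draws an unexpected conclusion from an ontology can justify it by a proof. An entailment usually has many proofs, and some are much harder to follow than others. Work on explanations for Description Logics (DLs) therefore compares proofs by numerical measures, such as size, depth, or the number of statements that a reader has to remember [1,4].

The complexity of optimizing such measures was studied by Alrabbaa, Baader, Borgwardt, Koopmann, and Kovtunova. In their framework, a *deriver* supplies polynomially or exponentially many inference steps. The question is whether these steps can be assembled into a proof of weight at most $q$. For proof size, this is NP-hard already for polynomial derivers [2], whereas certain locally defined measures are tractable [3]. The main result of [1], Theorem 12, covers all *monotone recursive Φ-measures*: the problem is in P for polynomial derivers and in ExpTime for exponential ones. The algorithm is a form of Knuth's generalization of Dijkstra's algorithm [12]. The sequential running time for shortest hyperpaths has recently been improved [16], but this does not change the complexity classes.

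For two particular measures, separate arguments in [1] give PSpace instead of ExpTime: depth with a unary threshold, and tree size with a binary threshold. The complexity of their weighted versions is left open there. Rational weights pose a real obstacle, since the weight of a good proof may then have exponentially many digits and cannot be stored.

The generic bounds are attained by some measures [1], so any improvement has to depend on the measure or the deriver. We give a general criterion in terms of the *Strahler number*, which describes how deeply the branchings of a proof tree are nested.

- If good proofs have polynomial Strahler number, then ExpTime can be replaced by PSpace for every monotone recursive Φ-measure that is evaluable in polynomial space or piecewise affine. For polylogarithmic Strahler number and piecewise affine measures, P can be replaced by polylogarithmic space, and by NC if there are finitely many slopes (Theorem 10).
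- This criterion is exact when the costs of inference steps come from a finite set of piecewise affine functions that never decrease weights. Every such *profile* has one of four types. In each setting, either the better bound holds, or the bound of [1] is attained by some deriver (Theorem 14 and Table 1).

Several ingredients come from elsewhere. Stratifying derivation trees by Strahler number, so that each stratum is a path problem, is the idea behind Newton iteration over semirings [7,8]. Its connection to space goes back to work such as Ruzzo's [14], and path doubling is due to Savitch [15]. Lueker, Megiddo, and Ramachandran [13] apply doubling to entire piecewise linear functions in order to solve inequalities with two variables. Our counts of affine pieces adapt arguments of Gusfield [10] and of Foschini, Hershberger, and Suri [9]. What is new is the resulting bounds for recursive measures on hypergraphs, and the classification.

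**Table 1.** Complexity of deciding whether a good proof exists, by deriver and threshold encoding. Entries with ≤ are upper bounds. The other entries are upper bounds that are attained by some deriver.

| Measures | polynomial, unary | polynomial, binary | exponential, unary | exponential, binary |
|---|---|---|---|---|
| Monotone recursive Φ-measures [1] | ≤ P | ≤ P | ≤ ExpTime | ≤ ExpTime |
| Flat profile | ≤ NC | ≤ NC | ≤ PSpace | ≤ PSpace |
| Geometric profile | ≤ NC | P | ≤ PSpace | PSpace |
| Linear profile | P | P | PSpace | ExpTime |
| Free profile | P | P | ExpTime | ExpTime |

## 2 Preliminaries

We follow the framework of [1]. Fix a logic with a semantically defined entailment relation $\models$. The only concrete sentences we need are valid $\mathcal{EL}$ inclusions of the form $C\sqsubseteq\top$.

We use two standard facts.

- **(F1)** Iterated addition, iterated multiplication, division, comparison, and sorting of binary integers can be done in logarithmic space [11].
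- **(F2)** Consider $t$ successive applications of a fixed logspace transducer, where all strings have length at most $M$. The result can be computed in space $O(t\log M)$ by recomputing symbols on demand. It can also be computed by uniform circuits of size $tM^{O(1)}$ and depth $O(t\log^2M)$ [5].

### 2.1 Proofs

A *hypergraph* $(V,E,\ell)$ has finitely many vertices, labeled with sentences, and edges $(S,v)$ with *premises* $S\subseteq V$ and *conclusion* $v\in V$. We write $\ell(S,v)=(\ell(S),\ell(v))$. A *leaf* has no incoming edge, and a *sink* is not a premise of any edge. *Homomorphisms* preserve labels and edges.

A *derivation structure* over a finite theory $\mathcal T$ is a hypergraph whose leaves have labels in $\mathcal T$ and whose edges satisfy $\ell(S)\models\ell(v)$. It is a *proof* of $\eta$ if it is acyclic, no vertex has two incoming edges, and its only sink has label $\eta$. For a vertex $w$ of a proof $P$, the proof $P_w$ consists of $w$ and everything used to derive it.

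Every proof can be unraveled into a *tree proof*. In a tree proof, the premises of a node are its *children*. A *derivation tree* for a vertex $v$ of a hypergraph $H$ is a tree proof together with a homomorphism into $H$ that maps the root to $v$ and is injective on the children of each node.

**Definition 1 (Strahler Number).** A node without children has *Strahler number* $0$. Otherwise, let $k$ be the largest Strahler number of a child. The node has Strahler number $k+1$ if at least two children attain $k$, and $k$ otherwise. The Strahler number of a tree is that of its root.

A tree with Strahler number $k$ has depth at least $k$ and at least $2^k$ childless nodes. If $k\ge1$, it has a node with two children of Strahler number $k-1$.

### 2.2 Derivers

A *deriver* $\mathfrak D$ assigns a derivation structure $\mathfrak D(\mathcal T,\eta)$ to each finite theory $\mathcal T$ and each supported conclusion $\eta$. This structure contains a proof of $\eta$ iff $\mathcal T\models\eta$. A proof is *admissible* if it has a homomorphism into $\mathfrak D(\mathcal T,\eta)$. The deriver is *polynomial* or *exponential* according to the size of its structures.

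As in [1], distinct vertices have distinct labels, and the lengths of labels and the numbers of premises are polynomially bounded. We denote the vertex with label $\eta$ by $v_\eta$.

Computing the structure is not part of the problem. For polynomial derivers, we regard it as read-only input. For exponential derivers, an oracle answers whether a vertex has a given label and whether a tuple of vertices forms an edge [1]. By enumerating these queries, a transducer can print the structure in polynomial space.

## 3 Measuring Proofs

**Definition 2 (Measures [1]).** A *measure* $\mathfrak m$ assigns a non-negative rational *weight* to each proof. It is a *Φ-measure* if the following hold.

- **[P]** $\mathfrak m(P)$ is computable in time polynomial in the size of $P$.
- **[HI]** For each homomorphism $h$ defined on $P$, a subproof of $h(P)$ that is lightest among those with the same sink weighs at most $\mathfrak m(P)$.

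A measure is *recursive* if there are functions $\mathsf{leaf}$ and $\mathsf{edge}$ such that a single leaf $v$ weighs $\mathsf{leaf}(\ell(v))$, and a proof $P$ with last edge $(S,v)$ weighs
$$\mathsf{edge}\big(\ell(S,v),\{\mathfrak m(P_w)\mid w\in S\}\big).$$
The second argument is a multiset. The measure is *monotone* if lowering an element of this multiset never raises the result, where both results are defined.

A *subproof* of $h(P)$ is a subgraph that is a proof and whose leaves are images of leaves of $P$. (In [1], they must be leaves of $h(P)$. This differs only if $h$ merges a leaf with an inner vertex. Our upper bounds hold under either reading.)

The problem $\mathsf{OP}(\mathfrak D,\mathfrak m)$ asks, given $\mathcal T\models\eta$ and a rational $q\geq 0$, whether $\eta$ has an admissible proof of weight at most $q$. A subscript indicates whether the numerator and denominator of $q$ are unary or binary. We write $n$ for the length of $(\mathcal T,\eta,q)$.

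The following lemma is proved in the appendix.

**Lemma 3.** *A monotone recursive measure satisfies* [HI] *iff it has these two properties.*

- **[S]** $\mathfrak m(P_w)\le\mathfrak m(P)$ *for every vertex $w$ of every proof $P$.*
- **[D]** *If two children of the root of a tree proof have the same label, then one of their subtrees can be deleted without increasing the weight.*

*In this case, the following also hold.*

1. *An instance of* $\mathsf{OP}$ *is positive iff $v_\eta$ has a derivation tree of weight at most $q$.*
2. *Every derivation tree can be replaced by one for the same vertex in which no branch repeats a vertex, without increasing the weight or the Strahler number.*

### 3.1 Evaluable and Piecewise Affine Measures

Condition [P] refers to the size of an entire proof, which may be exponential. For space bounds we need a local assumption, and we consider two.

A *table* of arity $r$ is a nonempty list of nonempty rows. Each row consists of affine forms $c+a_1x_1+\dots+a_rx_r$ with rational $c$ and rational *slopes* $a_i\ge0$. To apply the table to a multiset, sort its elements as $x_1\ge\dots\ge x_r$, take the maximum in each row, and then take the minimum over all rows. We identify tables of arity $0$ with constants.

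**Definition 4.** Let $\mathfrak m$ be a recursive measure.

1. It is *evaluable in space $e$* on an instance if the following task takes space $e$, counting the arguments and the result. The input is a vertex with a label in $\mathcal T$, or an edge together with weights $\le q$ of derivation trees for its premises. The task is to compute the resulting weight in lowest terms, or to report that it exceeds $q$.
2. It is *piecewise affine* if $\mathsf{leaf}$ is computable in logarithmic space, and so is a table for $\mathsf{edge}(\lambda,\cdot)$, given the label $\lambda$ and the arity in unary. It has *finitely many slopes* if all slopes come from a fixed finite set. The constant terms are not restricted.

Every integer-valued measure with polynomial-time functions $\mathsf{leaf}$ and $\mathsf{edge}$ is evaluable in polynomial space. Depth and tree size are piecewise affine: for $r\geq1$ premises, their tables are $1+x_1$ and $1+x_1+\dots+x_r$.

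Piecewise affine measures satisfy [P]. Indeed, let $K$ be the product of all denominators in the leaf weights and tables of a proof. The weight of a subproof of depth $d$ is an integer multiple of $K^{-d-1}$, and its magnitude is at most exponential in the size of the proof.

The *explicit instance* consists of $\mathcal T$, $\eta$, $q$, and $\mathfrak D(\mathcal T,\eta)$. For piecewise affine measures it also contains the leaf weights and the tables of all edges. Let $N\ge2$ bound its length. Then $N=n^{O(1)}$ for polynomial derivers, and $\log N=n^{O(1)}$ for exponential ones.

## 4 Complexity Results

We first reduce the search for a tree of Strahler number at most $k$ to $k+1$ path problems. We solve these in small space for the two classes of Definition 4, and then show that the resulting criterion is exact for finite profiles. Throughout, $\mathfrak m$ is a monotone recursive Φ-measure.

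### 4.1 The General Case

Let $\mathfrak D(\mathcal T,\eta)=(V,E,\ell)$ and $J=\lceil\log_2|V|\rceil$. Let $d_k(v)$ be the least weight of a derivation tree for $v$ with Strahler number at most $k$, or $\infty$ if there is none. The minimum exists by Lemma 3(2), which also lets us assume $k\le|V|$. Put $d_{-1}(v)=\infty$.

Fix a level $k\ge0$. The *base weight* $b_k(u)$ is the least of the following values, or $\infty$ if there are none:

- $\mathsf{leaf}(\ell(u))$, if $\ell(u)\in\mathcal T$;
- $\mathsf{edge}(\ell(S,u),\{d_{k-1}(s)\mid s\in S\})$, for each $(S,u)\in E$ where all these arguments are finite.

An *arc* from $u$ to $v$ is an edge $(S,v)$ with a distinguished premise $u\in S$ such that $d_{k-1}$ is finite on $S\setminus\{u\}$. It carries the function
$$x\mapsto \mathsf{edge}\big(\ell(S,v),\ \{x\}\cup\{d_{k-1}(s)\mid s\in S\setminus\{u\}\}\big).$$
A walk carries the composition of the functions of its arcs, and the empty walk carries the identity. Let $G^j_{uv}(x)$ be the least value at $x$ over all walks from $u$ to $v$ with at most $2^j$ arcs. It is $\infty$ if there is no such walk or if $x=\infty$.

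**Lemma 5.** *For all vertices $u,v$ and every weight $x$ of a derivation tree for $u$,*
$$G^{j+1}_{uv}(x)=\min_{w\in V}G^j_{wv}\big(G^j_{uw}(x)\big), \tag{1}$$
$$d_k(v)=\min_{w\in V}G^J_{wv}\big(b_k(w)\big). \tag{2}$$

*Proof.* A walk with at most $2^{j+1}$ arcs splits into two walks with at most $2^j$ arcs each. By monotonicity, the first part can be replaced by a best walk with the same endpoints. This gives (1).

A finite base weight belongs to a tree with Strahler number at most $k$. Following an arc adds a root whose other children have Strahler number at most $k-1$, which preserves this bound. Hence the right-hand side of (2) is at least $d_k(v)$.

Conversely, take a tree attaining $d_k(v)$ in which no branch repeats a vertex. Starting at the root, move to a child with Strahler number $k$ as long as there is one. No node has two such children. Thus all subtrees hanging off this path, including those below its last node, have Strahler number at most $k-1$.

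Replace these subtrees by trees attaining $d_{k-1}$, which does not increase the weight. If the last node of the path is mapped to $w$, then its subtree weighs at least $b_k(w)$. Read towards the root, the path is a walk from $w$ to $v$ with fewer than $|V|$ arcs. Therefore $G^J_{wv}(b_k(w))\le d_k(v)$. ∎

**Theorem 6.** *If $\mathfrak m$ is evaluable in space $e$, then $d_k(v_\eta)\le q$ can be decided in space $O\big((k+1)(e+\log N)\log N\big)$.*

*Proof.* By [S], a value above $q$ contributes only to values above $q$, so we can replace all such values by $\infty$. We evaluate (1) and (2) recursively without storing earlier results. A call for $G^0$ or $b_k$ runs through the relevant edges and calls $d_{k-1}$ for the arguments it needs.

Every finite value that occurs is the weight of a derivation tree. A stack frame holds a constant number of indices and weights, and at most one list of arguments. This takes space $O(e+\log N)$. The recursion has depth $O((k+1)\log N)$. ∎

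### 4.2 Piecewise Affine Measures

The weights of a piecewise affine measure may be far too long for Theorem 6. For example, exponentially many summands $1/i$ can produce a denominator with exponentially many digits. Recomputing digits on demand does not help directly either. In (1), the outer call waits for the inner one, so a single evaluation forms a chain of about $|V|$ dependent steps.

We remove this dependence by computing the *functions* $G^j_{uv}$ before their arguments are known. The tables extend the arc functions to continuous, non-decreasing, piecewise affine functions on $\mathbb R$. Each $G^j_{uv}$ is then either such a function or identically $\infty$, and (1) holds on all of $\mathbb R$. Infinite functions are omitted from minima and compositions.

We describe a function by listing the slopes and intercepts of its maximal affine *pieces* from left to right. Its *cut points* are the intersections of consecutive pieces.

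**Lemma 7.** *Let $f_1,\dots,f_t$ be continuous, non-decreasing functions with at most $p$ rational pieces each. Then $f_1\circ f_2$ has at most $2p$ pieces, and $\min_if_i$ and $\max_if_i$ have at most $t^2p$ pieces. Their descriptions can be computed in logarithmic space.*

The proof is in the appendix. Monotonicity is essential for the first bound, since it makes the numbers of pieces add up rather than multiply.

**Lemma 8.** *If the tables of the instance contain at most $\rho\geq1$ different slopes, then each $G^j_{uv}$ with $j\le J$ has at most $N^{O(\min\{\rho,\log N\})}$ pieces.*

*Proof.* Fix all arguments of a table except one, $x$. Between consecutive fixed arguments, the position of $x$ in the sorted order does not change. Hence each form of the table becomes a function of $x$ with at most $N$ pieces, whose slopes occur in the table.

To obtain $G^0_{uv}$, we take the maximum in each row, the minimum over the rows, and the minimum over the arcs from $u$ to $v$, including the identity if $u=v$. By Lemma 7, these functions have at most $p_0=N^{O(1)}$ pieces. By (1) and Lemma 7, each doubling multiplies the bound by at most $2N^2$. This gives the bound $N^{O(\log N)}$.

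For the other bound, fix $u$ and let $L=2^j\le2|V|$. Let $H^i_v$ be the minimum over walks from $u$ to $v$ with at most $i$ arcs. Then $H^L_v=G^j_{uv}$ and
$$H^{i+1}_v=\min_w\ G^0_{wv}\circ H^i_w .$$
For all $i<L$, all vertices $w,v$, and each cut point $c$ of $G^0_{wv}$, mark one solution of $H^i_w(x)=c$ if there is any. At most $L|V|^2p_0$ points are marked.

Let $I$ be an open interval without marked points. Since $H^i_w$ is continuous and non-decreasing, it is either $\le c$ throughout $I$ or $\ge c$ throughout $I$, for each such $c$. Thus $G^0_{wv}$ coincides on $H^i_w(I)$ with a single affine function of non-negative slope. By induction on $i$, all finite $H^i_v$ with $i\le L$ are concave on $I$.

The pieces of a concave function have distinct slopes. Each slope of $H^L_v$ is a product of at most $L$ slopes from the tables, so there are at most $(L+1)^\rho$ possibilities. In total there are at most $(L|V|^2p_0+1)(L+1)^\rho=N^{O(\rho)}$ pieces. ∎

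**Theorem 9.** *If $\mathfrak m$ is piecewise affine, then $d_k(v_\eta)\le q$ can be decided in space $O((k+1)\log^3N)$. If $\mathfrak m$ has finitely many slopes, then it can also be decided by uniform circuits of size $N^{O(1)}$ and depth $O((k+1)\log^3N)$.*

*Proof.* We compute $d_0,\dots,d_k$ in turn. Level $i$ consists of the following stages.

1. Compute all base weights $b_i(u)$ and all functions $G^0_{uv}$ from $d_{i-1}$, as in the proof of Lemma 8.
2. Apply (1) to all pairs $u,v$ simultaneously, $J$ times.
3. Compute $d_i$ by (2).

Each stage also copies the instance and the base weights. By (F1) and Lemma 7, each stage is a logspace transduction. It remains to bound the lengths of the numbers.

Let $K$ be the product of all denominators in the leaf weights and tables of the instance, so $\log K=O(N)$. By Lemma 3(2), every finite $d_i(v)$ is the weight of a tree of depth less than $|V|$. It therefore lies in $K^{-|V|}\mathbb Z$. The pieces of arc functions have slopes in $K^{-1}\mathbb Z$. Their intercepts, and the base weights, lie in $K^{-|V|-1}\mathbb Z$.

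Each piece of a function $G^j_{uv}$ is a composition of at most $2|V|$ such pieces. Hence all slopes, intercepts, and weights that occur lie in $K^{-4|V|}\mathbb Z$ and have absolute value at most $2^{N^{O(1)}}$. We store them as integers over the common denominator $K^{4|V|}$, and restore this form after each stage by exact division. Thus each number has $N^{O(1)}$ bits, independently of the level.

By Lemma 8, all intermediate strings have length $M=N^{O(\log N)}$, and $M=N^{O(1)}$ if there are finitely many slopes. There are $O((k+1)\log N)$ stages, so both claims follow from (F2). ∎

We can now state the improvement of [1, Theorem 12].

**Theorem 10.** *Let $\mathfrak m$ be a monotone recursive Φ-measure and $\mathfrak D$ a deriver, and fix an encoding of $q$. Suppose that in every positive instance of length $n$, the vertex $v_\eta$ has a derivation tree of weight at most $q$ and Strahler number at most $\kappa(n)$.*

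1. *Let $\mathfrak D$ be exponential and $\kappa$ polynomial. If $\mathfrak m$ is piecewise affine or evaluable in polynomial space, then* $\mathsf{OP}(\mathfrak D,\mathfrak m)$ *is in* PSpace.
2. *Let $\mathfrak D$ be polynomial and $\kappa$ polylogarithmic. If $\mathfrak m$ is piecewise affine, then* $\mathsf{OP}(\mathfrak D,\mathfrak m)$ *is decidable in polylogarithmic space. It is in* NC *if, in addition, $\mathfrak m$ has finitely many slopes.*

*Proof.* By Lemma 3(1), an instance is positive iff $d_{\kappa(n)}(v_\eta)\le q$. We apply Theorem 6 or 9 and produce the symbols of the explicit instance on demand. This takes polynomial space in the first case and logarithmic space in the second. ∎

The Strahler number is bounded by the depth and by the logarithm of the tree size. Hence the PSpace upper bounds of [1, Theorems 16 and 17] are special cases of the first item.

**Remark 11.** Some assumption beyond [P] is needed. Fix a machine for an ExpTime-complete problem. Let leaves weigh $0$, and let an edge with largest premise weight $x$ produce $x+1+\chi$. Here $\chi=1$ if the conclusion encodes a word that the machine does not accept within $x$ steps, and $\chi=0$ otherwise.

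This function is monotone on integers and satisfies [P], [S], and [D]. On an exponentially long path where only the last sentence encodes a word, the weight reveals whether that word is accepted. So $\mathsf{OP}_{\mathsf{binary}}$ can be ExpTime-hard with Strahler number $0$.

### 4.3 A Dichotomy for Finite Profiles

A calculus typically has finitely many rules, and it is natural to give each rule its own cost function. We classify all such choices among piecewise affine functions.

**Definition 12 (Profile).** A *profile* $\Gamma$ is a finite set of tables such that

- $\Gamma$ contains a constant, and all its constants are non-negative;
- every $f\in\Gamma$ of arity $r\geq1$ satisfies $f(x_1,\dots,x_r)\ge x_1$ whenever $x_1\ge\dots\ge x_r\ge0$.

Let $\mathfrak m$ be a piecewise affine, monotone recursive Φ-measure. The pair $(\mathfrak D,\mathfrak m)$ *uses* $\Gamma$ if all leaf weights and all tables of edges in the structures of $\mathfrak D$ belong to $\Gamma$.

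A *$\Gamma$-tree* carries at each node a table from $\Gamma$ whose arity is the number of children. Its weight is computed bottom-up. Let $W\le\infty$ be the supremum of the weights of $\Gamma$-trees, and let $s_0$ be the least constant in $\Gamma$. If $\Gamma$ has a table of arity at least $2$, define for $x\ge s_0$
$$\beta(x)=\min_{f\in\Gamma,\ \text{arity}\ge2}f(x,x,s_0,\dots,s_0),\qquad s_{k+1}=\beta(s_k),\qquad s_\infty=\lim_k s_k.$$
The map $\beta$ is continuous, non-decreasing, and piecewise affine, and $\beta(x)\ge x$.

The least weight of a $\Gamma$-tree with Strahler number at least $k$ is exactly $s_k$. Indeed, every $\Gamma$-tree weighs at least $s_0$. A tree with Strahler number at least $k+1$ has a node with two children of Strahler number at least $k$. By induction, this node weighs at least $\beta(s_k)$, and so does the root. Choosing a minimizing table at each level attains the bound.

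In particular, $s_\infty\le W$. Thus $\Gamma$ has exactly one of the following *types*:

- **flat**, if it has no table of arity at least $2$, or $s_k=W$ for some $k$;
- **geometric**, if it is not flat and either $s_\infty=W<\infty$, or $s_\infty=\infty$ and $\beta$ eventually has slope greater than $1$;
- **linear**, if $s_\infty=\infty$ and $\beta$ eventually has slope $1$;
- **free**, if $s_\infty<W$.

For example, with binary inference steps, tree size is geometric and depth is linear. The profile $\{0,1,x_1+x_2\}$ is free.

**Lemma 13.** *The type of a profile is decidable. If $\Gamma$ is geometric or linear, then $(s_k)$ is strictly increasing, and there are $k_0$ and $f\in\Gamma$ such that $s_{k+1}=f(s_k,s_k,s_0,\dots,s_0)$ for all $k\ge k_0$. Moreover, for all $k\geq0$,*

- *in the linear case, $s_{k_0+k}=s_{k_0}+ck$ for a rational $c>0$;*
- *in the geometric case, $s_{k_0+k}=z+a^k(s_{k_0}-z)$ for rationals $a,z$, where either $a>1$ and $z<s_{k_0}$, or $0<a<1$ and $z=W$.*

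*Proof.* By continuity, $s_\infty$ is the least fixed point of $\beta$ that is at least $s_0$, or $\infty$ if there is none. Likewise, $W$ is the least fixed point of
$$x\mapsto\max\big(\{x\}\cup\{f(x,\dots,x)\mid f\in\Gamma\}\big)$$
that is at least the largest constant, or $\infty$ if there is none. Both values can be read off the finitely many rational pieces. The sequence reaches a finite limit $s_\infty$ iff $s_\infty=s_0$ or $\beta$ is constant immediately to the left of $s_\infty$. Hence the type is decidable.

In the geometric and linear cases, the sequence never reaches its limit, so it is strictly increasing. There are finitely many tables and pieces. Hence, for some $k_0$, a single table $f$ attains the minimum in $\beta$ on $[s_{k_0},s_\infty)$, and $\beta(x)=ax+c$ on this interval.

If $s_\infty$ is finite, then $s_\infty-s_{k+1}=a(s_\infty-s_k)$ for $k\geq k_0$, which forces $0<a<1$. Otherwise $a\ge1$. Solving the recurrence, with $z=c/(1-a)$ if $a\ne1$, gives the formulas. ∎

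**Theorem 14.** *Let $\Gamma$ be a profile. The upper bounds in the row of Table 1 for its type hold for all pairs $(\mathfrak D,\mathfrak m)$ that use $\Gamma$. For each entry without ≤, there is such a pair over $\mathcal{EL}$ for which* $\mathsf{OP}(\mathfrak D,\mathfrak m)$ *is complete for the stated class under logspace reductions.*

*Proof.* **Upper bounds.** The entries P and ExpTime follow from [1, Theorem 12]. For the others, note that only finitely many slopes occur in the instances.

If $q\ge W$, then the instance is positive, because $\mathcal T\models\eta$. So let $q=u/v<W$, and let $k$ be the Strahler number of a derivation tree of weight at most $q$. If no table has arity at least $2$, then $k=0$. Otherwise $s_k\le q$, and we distinguish the types.

- If $\Gamma$ is flat, then $k=O(1)$.
- If $\Gamma$ is geometric, then $k=O(\log(u+v+1))$ by Lemma 13. For $a<1$, this uses $W-q=\Omega(1/v)$, which holds since $W$ is a fixed rational. Thus $k=O(\log n)$ for unary and $k=O(n)$ for binary thresholds.
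- If $\Gamma$ is linear, then $k=O(q+1)$, which is $O(n)$ for unary thresholds.

Theorems 9 and 10 now give all NC and PSpace entries.

**Lower bounds.** Alternating Turing machines characterize P by logarithmic space, PSpace by polynomial time, and ExpTime by polynomial space [6]. Fix such a machine for a complete problem of the class in question. We may assume that each configuration has two successors and that halting configurations are their own successors. We may also assume that all computations on input $w$ halt within $k$ steps, where $k=|w|^d$ for P and PSpace, and $k=2^{|w|^d}$ for ExpTime.

*Choice of the threshold.* Let $f\in\Gamma$ have arity $r\ge2$. The *tower* of height $0$ over a $\Gamma$-tree $t$ is $t$ itself. The tower of height $i+1$ applies $f$ to two towers of height $i$ and $r-2$ constants $s_0$. We choose $f$, trees $t^+,t^-$, and a threshold $q$ such that
$$\text{the tower of height }k\text{ over }t^+\text{ weighs at most }q,\quad\text{and }t^-\text{ weighs more than }q. \tag{3}$$

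If $\Gamma$ is free, choose $f$ with $f(s_\infty,s_\infty,s_0,\dots,s_0)=s_\infty$, and let $t^+$ be the constant $s_0$. All towers over $t^+$ then weigh at most $s_\infty$. Fix a rational $q$ with $s_\infty\le q<W$ and a $\Gamma$-tree $t^-$ of weight greater than $q$.

If $\Gamma$ is geometric or linear, take $f$ and $k_0$ from Lemma 13 and fix a tree $t^+$ of weight $s_{k_0}$. Put $q=s_{k_0+k}$, and let $t^-$ be the tower of height $k+1$ over $t^+$. By sharing subtrees, $t^-$ can be represented with $O(k)$ vertices.

The threshold is constant in the free case. In the linear case, it has length $O(k)$ in unary and $O(\log k)$ in binary. In the geometric case, it has length $O(k)$ in binary. It thus has polynomial length for each entry that we have to prove, and it is computable in logarithmic space by (F1).

*The derivation structure.* We include representations of $t^+$ and $t^-$, and $r-2$ padding vertices of weight $s_0$. Constants are represented by edges without premises. We add a vertex $(C,i,j)$ for each configuration $C$, each $0\le i\le k$, and each $j\in\{0,1\}$.

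The vertex $(C,0,j)$ has one incoming edge. It has the premises and the table of the root of $t^+$ if $C$ is an accepting halting configuration, and those of the root of $t^-$ otherwise.

For $i\ge1$, let $C_0,C_1$ be the successors of $C$. All edges into $(C,i,j)$ have the table $f$, and their premises include the padding vertices. The remaining two premises are as follows.

- If $C$ is universal, there is one edge, with premises $(C_0,i-1,0)$ and $(C_1,i-1,1)$.
- Otherwise, for each $b\in\{0,1\}$ there is an edge with premises $(C_b,i-1,0)$ and $(C_b,i-1,1)$.

This hypergraph is acyclic and has no leaves, so every vertex has a derivation tree.

Encode each vertex, together with $w$ and the name of its table, as a bit string $y_1\cdots y_m$. Label it with the valid sentence $\exists r_{y_1}.\cdots\exists r_{y_m}.\top\sqsubseteq\top$. Then all edges are sound. Let $\eta$ be the label of $(C_{\mathrm{init}},k,0)$, where $C_{\mathrm{init}}$ is the initial configuration. The deriver supports the sentences $\eta$ of this form and returns the structure for the encoded word.

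For the logspace machine, this deriver is polynomial and its structures are computable in logarithmic space. For the other machines, it is exponential and its oracle is computable in polynomial time.

*The measure.* Let $f_\alpha$ be the table named in a sentence $\alpha$, or the constant $s_0$ if $\alpha$ names none. A childless node with label $\alpha$ weighs $f_\alpha$ if this is a constant, and $s_0$ otherwise. For an edge label $(\mathcal S,\alpha)$ with $\mathcal S\neq\emptyset$, apply $f_\alpha$ to the $|\mathcal S|$ largest premise weights if its arity is $|\mathcal S|$, and return the largest premise weight otherwise.

This measure is piecewise affine and monotone, and satisfies [S] and [D]. By Lemma 3 it is a Φ-measure, and the pair uses $\Gamma$.

*Correctness.* We map $w$ to $(\emptyset,\eta,q)$, together with the structure if the deriver is polynomial. If the machine accepts, then accepting choices yield a derivation tree that is the tower of height $k$ over $t^+$.

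Suppose that it rejects. If the machine rejects from $C$ and $i\geq1$, then every edge into $(C,i,j)$ has a premise whose configuration is also rejecting. Hence every derivation tree for $v_\eta$ contains a copy of $t^-$. By (3), [S], and Lemma 3(1), the instance is positive iff $w$ is accepted. ∎

The hardness proof applies to every monotone recursive Φ-measure that assigns the stated tables to the edges of the constructed structures. We use this below.

### 4.4 Weighted Measures and Cutwidth

Let $\omega(\alpha)\ge0$, $c(\lambda)\ge0$, and $a(\lambda)\ge1$ be rational weights for sentences and edge labels, computable in logarithmic space. *Weighted tree size* and *weighted depth* have $\mathsf{leaf}=\omega$ and the edge functions
$$c(\lambda)+a(\lambda)\textstyle\sum Q\qquad\text{and}\qquad c(\lambda)+a(\lambda)\max Q,$$
respectively, where $Q$ is the multiset of premise weights and $\max\emptyset=0$.

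Both measures are piecewise affine and satisfy [S] and [D]. They are therefore monotone recursive Φ-measures, which confirms the conjecture at the end of [1] for weights of this form. The next result improves on the generic bounds proposed there, for arbitrary derivers.

**Corollary 15.**

1. *If $\omega$ and $c$ are positive, then* $\mathsf{OP}_{\mathsf{binary}}$ *for weighted tree size is in* PSpace *for all exponential derivers.*
2. *If $\omega,c\ge1$, then* $\mathsf{OP}_{\mathsf{unary}}$ *for weighted tree size is decidable in polylogarithmic space for all polynomial derivers. It is in* NC *if $a$ takes finitely many values.*
3. *If $c\ge1$, then* $\mathsf{OP}_{\mathsf{unary}}$ *for weighted depth is in* PSpace *for all exponential derivers.*
4. *If zero weights are allowed, then for each of the two measures there are weights and an exponential deriver for which* $\mathsf{OP}_{\mathsf{unary}}$ *is* ExpTime*-complete.*

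*Proof.* Suppose that every childless node weighs at least $\delta>0$. Then a tree with Strahler number $k$ has weighted tree size at least $2^k\delta$. In the first case, all weights have polynomially many bits, so we can take $\delta=2^{-n^{O(1)}}$. In the second case, we can take $\delta=1$. In the third case, $k\le q$. Theorem 10 gives the three upper bounds.

For the last claim, apply Theorem 14 to the free profiles consisting of the constants $0$ and $1$ and the binary table $x_1+x_2$ or $x_1$, respectively. These profiles are realized with $a=1$ and $c\in\{0,1\}$. ∎

For unit weights, the second item also follows from [14]. It shows that, when the structure is given, the entry P in [1, Table 1] for tree size with polynomial derivers and unary thresholds is not tight unless NC = P.

The *directed cutwidth* of a proof tree describes how many statements must be remembered when reading it in the best linear order. By [4, Theorem 1], it is the recursive measure in which childless nodes weigh $0$ and a node with $r\geq1$ children has the table
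$$\max\{r,\ x_1,\ x_2+1,\ \dots,\ x_r+r-1\}.$$

**Corollary 16.** *For directed cutwidth, the upper bounds in the row "Linear profile" of Table 1 hold for all derivers, and each is attained by some deriver.*

*Proof.* The measure is piecewise affine and satisfies [S] and [D]. By induction, it is at least the Strahler number. The upper bounds follow from Theorem 10 and [1, Theorem 12]. On binary steps, the measure has the profile $\{0,\max\{2,x_1,x_2+1\}\}$, with $\beta(x)=\max\{2,x+1\}$. This profile is linear, so Theorem 14 gives the lower bounds. ∎

## 5 Conclusion

We have lowered the generic bounds for monotone recursive Φ-measures in the case where good proofs have small Strahler number and the measure is evaluable in small space or piecewise affine. For finite profiles, the growth of the single sequence $(s_k)$, compared with the supremum $W$ of all weights, tells exactly when such an improvement is possible. This statement assumes NC ≠ P and PSpace ≠ ExpTime.

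Some questions remain. Our lower bounds use derivers constructed for the purpose, and a particular calculus may be easier than its profile suggests. We have not refined the entries of Table 1 that are marked with ≤. We also do not know whether the NC bound of Theorem 10 extends to unboundedly many slopes. Finally, factors $a(\lambda)<1$ can violate [S] and are not covered by our results.

## A Appendix

### A.1 Additional Proofs

*Proof of Lemma 3.* By induction on the depth, unraveling does not change the weight of a proof. By monotonicity, replacing a subtree by one with the same conclusion and no greater weight does not increase the weight of a tree proof.

Assume [HI]. For the identity homomorphism, $P_w$ is the only subproof with sink $w$, which gives [S]. For [D], let $h$ merge the two children and nothing else. The image has a subproof whose sink is the root, and every such subproof is the original tree with one of the two subtrees deleted. Hence [HI] gives [D]. Both arguments work under either reading of "subproof".

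Now assume [S] and [D]. If a branch of a derivation tree repeats a vertex, replace the subtree at the occurrence nearer to the root by the subtree at the other occurrence. This increases neither the weight nor the Strahler number, and it makes the tree smaller. Repeating this step proves (2).

Next, let $h\colon P\to H$ be a homomorphism and $w$ a vertex of $P$. We claim that $h(w)$ has a derivation tree of weight at most $\mathfrak m(P_w)$ whose leaves are mapped to images of leaves of $P$. We use induction on the depth of $P_w$. Unravel $P_w$ and replace the subtrees below its root by the derivation trees obtained inductively. As long as two children of the root have the same image, delete one of them by [D]. This proves the claim. Since derivation trees are admissible, (1) follows.

It remains to derive [HI], for which we use Knuth's argument [12]. Consider only derivation trees in $h(P)$ whose leaves are mapped to images of leaves of $P$. Let $d(v)$ be the least weight of such a tree for $v$. It exists by the claim and the proof of (2), and $d(v)\le\mathfrak m(P)$ by [S].

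We grow a set $X$ of vertices, starting from the empty set. Each $u\in X$ is either declared a leaf or given one incoming edge whose premises were added earlier. We maintain that the resulting subproof for $u$ weighs at most $d(u)$.

Choose $v\notin X$ with minimal $d(v)$, and a tree attaining $d(v)$. Take a deepest node of this tree whose vertex $u$ is outside $X$. All its children have vertices in $X$. Use the last step of this node for $u$, or declare $u$ a leaf if the node is one. By monotonicity and [S], the resulting subproof weighs at most $d(v)\le d(u)$, so $u$ can be added to $X$.

In the end, every vertex of $h(P)$ is the sink of a subproof of weight at most $\mathfrak m(P)$. This is [HI]. ∎

*Proof of Lemma 7.* For $f_1\circ f_2$, take the cut points of $f_2$. For each cut point $c$ of $f_1$, add the solutions of $f_2(x)=c$ that lie in the interior of a non-constant piece of $f_2$. Since $f_2$ is non-decreasing, there is at most one such solution for each $c$. We obtain at most $2(p-1)$ points. On each interval between them, $f_2$ is affine and its values stay within one piece of $f_1$. Hence the composition is affine on that interval.

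For the minimum and maximum, take the cut points of all $f_i$. For each pair of functions, the real line splits into at most $2p-1$ intervals on which both are affine. Add the crossing point in each of these intervals, if it exists and is unique. The number of points is at most
$$t(p-1)+\binom t2(2p-1)<t^2p.$$
Between consecutive points, all $f_i$ are affine and their order does not change.

In both cases, each candidate point is obtained from a constant number of input numbers by a constant number of arithmetic operations. We sort the candidates and remove duplicates. We then identify the piece on each interval by testing an interior point, and merge equal adjacent pieces. By (F1), this is a constant number of logspace transductions. ∎
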